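# Empirical Risk Minimization for Smooth Stochastic Convex Optimization: When Do the Fast Rates Begin?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Jin (2017) studied empirical risk minimization (ERM) for smooth nonnegative losses with a $\lambda$-strongly convex expectation. They proved an $O(1/[\lambda n^2]+\kappa F_*/n)$ risk bound after a burn-in of $\widetilde O(\kappa d)$ samples for convex losses in $\mathbb R^d$, and of $\widetilde O(\kappa^2)$ samples for generalized linear models. We ask which property of the losses sets the length of this burn-in.

Suppose that each loss is convex and $L$-smooth on a Hilbert space, with Hessian trace at most $\tau$ and bounded gradient noise at the optimum. Suppose also that the expected objective, which may include a convex regularizer, grows quadratically with modulus $\lambda=L/\kappa$. First, we prove that the fast rate holds with probability $1-2\delta$ after $O(\tau/\lambda+\kappa\log(\kappa/\delta))$ samples. Second, for $\kappa\ge10$ and fixed small $\delta$, this threshold is optimal up to constants under the same assumptions. In particular, it is $\Theta(\kappa\log\kappa)$ for generalized linear models with a convex loss and regularizer, which answers a question of Zhang et al. Third, in $\mathbb R^d$ and without a trace bound, all coordinates of every empirical minimizer reach the parametric rate after only $O(\kappa\log(d/\delta))$ samples.

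## 1. Introduction

We consider stochastic convex optimization (SCO) in the composite form
$$\min_{w\in\mathcal W}\ F(w)=H(w)+r(w),\qquad H(w)=\mathbb E_{f\sim\mathbb P}[f(w)],$$
where $f$ is a random smooth convex loss and $r$ is a fixed convex regularizer, possibly zero. From independent copies $f_1,\dots,f_n$ of $f$, ERM returns a minimizer of
$$\widehat F(w)=\frac1n\sum_{i=1}^n f_i(w)+r(w).$$
Let $w_*$ minimize $F$, and write $F_*=F(w_*)$ and $H_*=H(w_*)$.

When $F$ has curvature $\lambda$, one expects an excess risk of about $\sigma^2/(\lambda n)$, where $\sigma^2$ is the variance of $\nabla f(w_*)$. But the curvature belongs to $F$, and individual losses may be flat in most directions. The fast rate therefore starts only after some number of samples, which we call the *burn-in*.

Zhang et al. (2017) give two different bounds on the burn-in. For convex losses in $\mathbb R^d$ it is of order $\kappa d\log n$, where $\kappa$ is the condition number. For generalized linear models it is of order $\kappa^2$ in any dimension. This suggests a question:

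> Is there one property of the individual losses, defined without reference to a model or a dimension, that determines the burn-in? And what does ERM achieve before the burn-in ends?

We show that the property is the trace of the Hessian. Our results are for convex $L$-smooth losses and an objective $F$ with quadratic growth. Table 1 compares them with earlier bounds.

- If every loss has Hessian trace at most $\tau$, the burn-in is $O(\tau/\lambda+\kappa\log(\kappa/\delta))$ (Theorem 1 and Corollary 2). We need no bounded domain, linear structure or third derivative.
- Both terms are necessary for $\kappa\ge10$ at fixed confidence (Theorem 6). For the trace term, the example with exact minimizers has quadratic growth. A variant has strongly convex $F$ and applies to points that fit the sample at least as well as $w_*$.
- For generalized linear models with a convex loss and regularizer, the burn-in is $\Theta(\kappa\log\kappa)$ (Corollary 5 and Theorem 6). Zhang et al. asked whether convexity could reduce $\kappa^2$ to $\kappa$. It does so up to one unavoidable logarithm.
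- In $\mathbb R^d$, the $\ell_\infty$ error of ERM reaches the parametric rate after $O(\kappa\log(d/\delta))$ samples, whatever the trace (Theorem 3 and Corollary 4).

**Table 1.** Burn-in at fixed confidence. GLM stands for generalized linear model.

| Source | Losses | Guarantee | Burn-in |
|---|---|---|---|
| Zhang et al., Theorem 3 | convex, in $\mathbb R^d$ | excess risk | $O(\kappa d\log n)$ |
| Zhang et al., Theorem 7 | GLM, $\widehat F$ convex | excess risk | $\widetilde O(\kappa^2)$ |
| Consequence of Srebro et al. (Section 2.2) | convex GLM | excess risk | $O(\kappa\log^3\kappa)$ |
| This work | convex, trace $\le\tau$ | excess risk | $\Theta(\tau/\lambda+\kappa\log\kappa)$ |
| This work | convex, in $\mathbb R^d$ | excess risk | $O(\kappa d+\kappa\log\kappa)$ |
| This work | convex GLM | excess risk | $\Theta(\kappa\log\kappa)$ |
| This work | convex, in $\mathbb R^d$ | $\ell_\infty$ error | $O(\kappa\log d)$ |

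## 2. Related Work

### 2.1. ERM for Stochastic Optimization

Shalev-Shwartz et al. (2009) showed that ERM can fail in high dimension. Feldman (2016) obtained failure in dimension linear in $n$, and our lower bound uses his device of attaching losses to nearly orthogonal vectors. Burla and Livni (2026) showed that even a unique minimizer can fail in linear dimension.

Carmon et al. (2024) proved that $\widetilde O(d/\epsilon+1/\epsilon^2)$ samples suffice for Lipschitz losses. They split each loss into a linear part and a nonnegative Bregman remainder, and control the remainder on a net. We use the same split but avoid the net. The dimension-free stability bounds of Klochkov and Zhivotovskiy (2021) and Liu and Tong (2024) rely on strong convexity of the individual, or regularized, losses. We do not assume this.

For quadratic losses, the burn-in follows from matrix concentration (Rudelson, 1999; Oliveira, 2010; Tropp, 2012). That approach extends to losses with controlled third derivatives (Frostig et al., 2015; Marteau-Ferey et al., 2019). Under smoothness alone, the Hessian at $w_*$ says nothing about nearby Hessians, and Theorem 6 shows that the threshold is different.

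### 2.2. ERM for Supervised Learning

Srebro et al. (2010, Theorem 1) prove a relative deviation bound for smooth nonnegative losses of a scalar prediction, with a factor $\log^3 n$. Applied to the Bregman remainders and inserted in Section 4.2, it gives a burn-in of $O(\kappa\log^3\kappa)$ for convex GLMs. We take this as the baseline for that case. Reeve and Kabán (2020) treat multi-output losses, again with several logarithms. Our Lemma 1 has a single additive logarithm and does not require the loss to factor through a prediction.

The proof borrows three ideas. Perceptron-type updates were used to build covers by Zhang (2002). Counting level sets separately at each scale appears in work on restricted isometries (Bourgain, 2014; Haviv and Regev, 2016). The Hessian trace measures the effect of Gaussian perturbations in PAC-Bayesian bounds (Ju et al., 2022). Our addition is a coding scheme, built on Talagrand's majorizing measure theorem, in which all scales share one budget.

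## 3. The Burn-in of ERM

We state the assumptions, then the upper bounds and their specialization to supervised learning, and finally the lower bounds. The letters $C,C_1,\dots$ denote absolute constants, and $0<\delta<1/2$ throughout.

### 3.1. Assumptions

**Assumption 1** The set $\mathcal W$ is closed and convex in a separable Hilbert space $\mathcal H$. The function $r$ is continuous and convex on $\mathcal W$, and $F$ has a minimizer $w_*\in\mathcal W$.

**Assumption 2** Almost surely, $f$ is convex on $\mathcal H$ and $\nabla f$ is $L$-Lipschitz on $\mathcal H$. Both $f(w_*)$ and $\nabla f(w_*)$ are integrable.

**Assumption 3** Almost surely, for all $w\in\mathcal H$, all $s>0$, and every standard Gaussian vector $Z$ on a finite-dimensional subspace,
$$\mathbb E_Z f(w+sZ)\le f(w)+\tau s^2/2 .$$

**Assumption 4** For all $w\in\mathcal W$, we have $F(w)-F_*\ge\frac\lambda2\|w-w_*\|^2$.

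**Assumption 5** The noise $\zeta=\nabla f(w_*)-\nabla H(w_*)$ satisfies $\|\zeta\|\le M$ almost surely and $\mathbb E\|\zeta\|^2\le\sigma^2$.

By decreasing $\lambda$ or increasing $\tau$ if needed, we take $\lambda\le L\le\tau$. We put $\kappa=L/\lambda$.

**Remark 1** Assumption 3 expresses $\operatorname{tr}\nabla^2f\le\tau$ without second derivatives. For twice continuously differentiable $f$, it follows from that bound by differentiating $\mathbb E f(w+\sqrt tZ)$ in $t$. If $f(w)=\ell(Xw)$ with $\ell$ being $\beta$-smooth, it holds with $\tau=\beta\|X\|_{\rm HS}^2$. In particular, $\tau=Ld$ is always valid in $\mathbb R^d$.

Assumption 4 is weaker than $\lambda$-strong convexity of $F$. If $f\ge0$, then $\|\nabla f\|^2\le2Lf$, so we may take $\sigma^2=2LH_*$.

Our upper bounds hold simultaneously on the set
$$\widehat{\mathcal W}=\{w\in\mathcal W:\widehat F(w)\le\widehat F(w_*)\},$$
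which contains every empirical minimizer. Failure probabilities of statements about this set are understood as outer probabilities. Define
$$\xi=\frac1n\sum_{i=1}^n\zeta_i,\qquad s_n=\frac{2M\log(2/\delta)}n+\sqrt{\frac{2\sigma^2\log(2/\delta)}n}.$$
Under Assumption 5, the Hilbert space Bernstein inequality (Smale and Zhou, 2007, Lemma 2) states that
$$\Pr(\|\xi\|>s_n)\le\delta. \tag{1}$$

### 3.2. Risk Bounds for SCO

The first theorem says that, after the burn-in, ERM behaves like the population problem under a linear perturbation.

**Theorem 1** *Define*
$$\mathcal E=\sup_{w\in\mathcal W}\big\{32\langle\xi,w_*-w\rangle-(F(w)-F_*)\big\}.$$
*Suppose that Assumptions 1–4 hold and*
$$n\ge C\Big(\frac\tau\lambda+\kappa\log\frac\kappa\delta\Big). \tag{2}$$
*Then for every $\epsilon>0$,*
$$\Pr\big(\exists\, w\in\widehat{\mathcal W}:F(w)-F_*\ge\epsilon\big)\le\Pr(\mathcal E\ge\epsilon/2)+\delta .$$

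**Corollary 2** *Under Assumptions 1–5 and (2), with probability at least $1-2\delta$, every $w\in\widehat{\mathcal W}$ satisfies $F(w)-F_*\le1025\,s_n^2/\lambda$. For nonnegative losses, this gives*
$$F(w)-F_*=O\Big(\frac{M^2\log^2(2/\delta)}{\lambda n^2}+\frac{\kappa H_*\log(2/\delta)}n\Big). \tag{3}$$

**Remark 2** With $\tau=Ld$, condition (2) reads $n\gtrsim\kappa(d+\log(\kappa/\delta))$. The logarithm is added to $d$, whereas in Zhang et al. it multiplies $d$.

Theorem 1 also adapts to the instance. If $F(w)-F_*\ge\frac12\langle w-w_*,Q(w-w_*)\rangle$ with $Q\succeq\lambda I$, then $\mathcal E\le512\langle\xi,Q^{-1}\xi\rangle$. The mean of this bound is $512\operatorname{tr}(Q^{-1}\operatorname{Cov}\zeta)/n$, which has the form of the classical asymptotic rate.

We next describe ERM before the burn-in ends. No trace bound is needed.

**Theorem 3** *Suppose that Assumptions 1, 2, 4 and 5 hold and $n\ge2$. Put $q=e^{-n/(96\kappa)}$, and fix a set $E$ of $N$ unit vectors. With probability at least $1-2\delta-(N+2)q$,*
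$$\langle e,w-w_*\rangle\le\frac{800\,s_n}\lambda+5q\|w-w_*\|\qquad\text{for all } e\in E,\ w\in\widehat{\mathcal W}.$$

**Corollary 4** *If in addition $\mathcal H=\mathbb R^d$ and $n\ge96\kappa\log(10d/\delta)$, then with probability at least $1-3\delta$, every $w\in\widehat{\mathcal W}$ satisfies*
$$\|w-w_*\|_\infty\le1600\,s_n/\lambda .$$

**Remark 3** Between $\kappa\log d$ and $\kappa d$ samples, ERM can be far from $w_*$ only by spreading its error over many coordinates. If there is no gradient noise at $w_*$, as in interpolation, then $s_n=0$. In that case ERM returns $w_*$ exactly after $O(\kappa\log(d/\delta))$ samples.

### 3.3. Risk Bounds for Supervised Learning

Let $(x,y)$ be a random example with $\|x\|\le D$.

**Corollary 5** *Suppose that Assumptions 1, 4 and 5 hold and that the loss is one of the following.*

*(a) $f(w)=\ell(\langle w,x\rangle,y)$, where $\ell(\cdot,y)$ is nonnegative, convex and $\beta$-smooth on $\mathbb R$. Put $L=\beta D^2$.*

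*(b) $f(w_1,\dots,w_k)=\log\sum_{j=1}^k e^{\langle w_j,x\rangle}-\langle w_y,x\rangle$, with any number $k$ of classes. Put $L=D^2$.*

*If $n\ge C\kappa\log(\kappa/\delta)$, then (3) holds for all $w\in\widehat{\mathcal W}$ with probability at least $1-2\delta$.*

This is Corollary 2 with $\tau=L$. In case (a), use Remark 1. In case (b), the Hessian is $(\operatorname{diag}p-pp^\top)\otimes xx^\top$ for a probability vector $p$, so its trace is at most $D^2$.

**Remark 4** Theorem 7 of Zhang et al. permits nonconvex losses and requires about $\kappa^2$ samples. Their Remark 8 and Section 5 ask whether convexity of the loss brings this down to $\kappa$. For convex regularizers, Corollary 5 and Theorem 6(b) show that the answer is $\kappa\log\kappa$.

### 3.4. Lower Bounds

**Theorem 6** *Let $10\lambda\le L\le\tau$. In each part below, the instance is finite-dimensional, has $r=0$ and $f\ge0$, and satisfies Assumptions 1–5.*

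*(a) For every $K\ge1$ there is $c_K>0$, depending only on $K$, with the following property. If $\kappa\le n\le c_K\tau/\lambda$, there is an instance in which, with probability at least $1/16$, some empirical minimizer $w$ has*
$$F(w)-F_*\ge K\Big(\frac{M^2}{\lambda n^2}+\frac{\kappa H_*}n\Big)>0 .$$
*If "empirical minimizer" is replaced by "point of $\widehat{\mathcal W}$", then $F$ can be taken $\lambda$-strongly convex.*

*(b) There is a least squares instance with $M=H_*=0$ and $\lambda$-strongly convex $F$ for which the following holds. Whenever $n\le\frac\kappa2\log\frac\kappa{4\delta}$, with probability greater than $\delta$ some empirical minimizer has positive excess risk.*

**Remark 5** Fix $\delta<1/32$ and any constant in (3). Part (b) forces a burn-in of order $\kappa\log\kappa$. Part (a) forces one of order $\tau/\lambda$, unless $\tau/\lambda=O(\kappa)$, in which case (b) already suffices. Hence (2) is optimal up to constants.

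## 4. Analysis

This section explains the method and derives Theorem 1 from one inequality. The remaining proofs are in the appendices.

### 4.1. The Key Idea

Translate so that $w_*=0$, and define
$$g(w)=f(w)-f(0)-\langle\nabla f(0),w\rangle,\qquad \rho(w)=r(w)-r(0)+\langle\nabla H(0),w\rangle .$$
Put $G=\mathbb Eg$, $\widehat G=\frac1n\sum_ig_i$ and $\Delta=F-F_*$. Then
$$\Delta=G+\rho,\qquad \widehat F(w)-\widehat F(0)=\widehat G(w)+\rho(w)+\langle\xi,w\rangle. \tag{4}$$

The remainder $g$ is convex and $L$-smooth, inherits Assumption 3, and satisfies $0\le g(w)\le\frac L2\|w\|^2$. Since $\|\nabla g\|^2\le2Lg$,
$$\sqrt g\ \text{ is }\sqrt{L/2}\text{-Lipschitz}. \tag{5}$$
We also have $\rho\ge0$ on $\mathcal W$. To see this, divide $0\le\Delta(tw)\le\frac L2t^2\|w\|^2+t\rho(w)$ by $t$ and let $t\downarrow0$.

By (4), it suffices to show that $\widehat G$ is not much smaller than $G$.

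**Lemma 1** *Under Assumptions 2 and 3, for each $R>0$, with probability at least $1-\delta$,*
$$G(w)\le16\,\widehat G(w)+\frac{C_1R^2\big(\tau+L\log(n/\delta)\big)}n\qquad\text{for all }\|w\|\le R .$$

For $g(w)=\frac12\langle x,w\rangle^2$, this is the lower-tail matrix Chernoff bound, up to constants.

To prove it, we describe the set of indices for which $g_i(w)$ exceeds a level $a$, at every dyadic level. The description is a walk from $0$ toward $w$. Whenever the current position misclassifies an index, some step $v$ reduces the squared distance to $w$ by at least $\|v\|^2$. Naming this step takes $O((\tau+L\log n)\|v\|^2/a)$ bits.

Level $a$ enters the final bound with weight $a$, which cancels the denominator. All levels share one walk, so the squared step lengths add up to at most $\|w\|^2$. The number of levels therefore costs nothing.

### 4.2. Proof of Theorem 1 and Corollary 2

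Apply Lemma 1 with $R^2=2\epsilon/\lambda$. Its additive term is at most $\epsilon/4$ when
$$n\ge8C_1\big(\tau/\lambda+\kappa\log(n/\delta)\big).$$
This follows from (2) for large $C$, because $\log n\le n/(16C_1\kappa)+\log(16C_1\kappa)$.

Work on the event of Lemma 1, and suppose that some point of $\widehat{\mathcal W}$ has $\Delta\ge\epsilon$. The set $\widehat{\mathcal W}$ is convex and contains $0$, so by continuity it contains a point $w$ with $\Delta(w)=\epsilon$. Assumption 4 gives $\|w\|\le R$. Using $\rho\ge0$, then (4), and then the definition of $\mathcal E$,
$$\epsilon=G(w)+\rho(w)\le16\big(\widehat G(w)+\rho(w)\big)+\frac\epsilon4\le-16\langle\xi,w\rangle+\frac\epsilon4\le\frac{\mathcal E+\epsilon}2+\frac\epsilon4 .$$
Hence $\mathcal E\ge\epsilon/2$, which proves Theorem 1.

Assumption 4 also gives $\mathcal E\le512\|\xi\|^2/\lambda$. Corollary 2 follows from (1) with $\epsilon=1025s_n^2/\lambda$, or by letting $\epsilon\downarrow0$ if $s_n=0$. ∎

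## 5. Conclusions and Future Work

For smooth convex losses and an objective with quadratic growth, the worst-case burn-in of ERM at fixed confidence is of order $\tau/\lambda+\kappa\log\kappa$. In $\mathbb R^d$, individual coordinates become accurate after order $\kappa\log d$ samples. Two questions remain open.

1. The example for exact minimizers in Theorem 6(a) uses only quadratic growth. We do not know whether the full term $\tau/\lambda$ is needed when $F$ is strongly convex and the minimizer is exact.
2. Our proofs use convexity of each loss. They do not decide whether the $\kappa^2$ thresholds of Zhang et al. for nonconvex losses are optimal.

## Appendix A. Proof of Lemma 1

We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) in the following form.

**Theorem 7** *Let $T\subset\mathcal H$ be nonempty. Suppose that $\mathbb E\max_{t\in T'}\langle t,Z\rangle\le\omega$ for every finite $T'\subset T$, where $Z$ is standard Gaussian on the span of $T'$. Then there are sets $T_l\subset T$ with $|T_l|\le2^{2^l}$ such that*
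$$\sum_{l\ge0}2^{l/2}\operatorname{dist}(t,T_l)\le C_2\,\omega\qquad\text{for all }t\in T.$$

Fix $N\ge2$ functions $h_1,\dots,h_N$ with the properties of $g$ listed in Section 4.1. Put
$$\Lambda=4\big(2\sqrt{L\log(2N)}+4C_2\sqrt\tau\big)^2,\qquad B(z,a)=\{i:h_i(z)>2a\}.$$
We say that $z$ *represents $w$ at level $a$* if
$$\{i:h_i(w)>4a\}\subset B(z,a)\subset\{i:h_i(w)>a\}. \tag{6}$$

### A.1. One Step

**Lemma 2** *For each $z\in\mathcal H$ and $a>0$, there is a countable set $\mathcal D(z,a)\subset\mathcal H$ with two properties.*

*(i) $\sum_{v\in\mathcal D(z,a)}\exp(-\Lambda\|v\|^2/a)\le1/2$.*

*(ii) If $z$ does not represent $w$ at level $a$, then some $v\in\mathcal D(z,a)$ satisfies*
$$\|w-z-v\|^2\le\|w-z\|^2-\|v\|^2 .$$

**Proof.** The inequality in (ii) is equivalent to $\langle v,w-z\rangle\ge\|v\|^2$. For each index $i$, we construct vectors that contribute at most $1/(2N)$ to the sum in (i) and that handle every violation of (6) at $i$.

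*Case 1: $h_i(z)>2a$.* Use the single vector $v$ for which $z+v$ is the projection of $z$ onto $\{h_i\le a\}$. A violation at $i$ means that $w$ lies in this convex set, and then $\langle v,w-z-v\rangle\ge0$. By (5),
$$\|v\|^2\ge\frac{2(\sqrt2-1)^2a}L\ge\frac a{3L}.$$
The contribution to (i) is therefore at most $e^{-\Lambda/(3L)}\le1/(2N)$.

*Case 2: $h_i(z)\le2a$.* Let $\mathcal K=\{y:h_i(z+y)\le4a\}$. Let $T$ be its polar set, so that $\nu(y)=\sup_{t\in T}\langle t,y\rangle$ is the gauge of $\mathcal K$. By (5), $\mathcal K$ contains the ball of radius $\sqrt{a/(2L)}$ about $0$. Hence $\|t\|^2\le2L/a$ on $T$.

If $\nu(y)>1$, then $y/\nu(y)$ lies on the boundary of $\mathcal K$, and convexity gives
$$4a=h_i\big(z+y/\nu(y)\big)\le2a+h_i(z+y)/\nu(y).$$
Thus $\nu(y)\le1+h_i(z+y)/(2a)$ for every $y$. Taking $y=sZ$ and using Assumption 3,
$$s\,\mathbb E\nu(Z)\le2+\frac{s^2\tau}{4a}.$$
With $s^2=8a/\tau$, this gives $\mathbb E\nu(Z)\le\sqrt{2\tau/a}$ on every finite-dimensional subspace. So Theorem 7 applies to $T$ with $\omega=\sqrt{2\tau/a}$.

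Let $l_0$ be the least integer with $2^{l_0}\ge\log(2N)$. Put $U_{l_0}=T_{l_0}$ and $U_l=T_l-T_{l-1}$ for $l>l_0$, so that $|U_l|\le2^{2^{l+1}}$. Telescoping along nearest points writes each $t\in T$ as $\sum_{l\ge l_0}u_l$, with $u_l\in U_l$ and
$$\sum_{l\ge l_0}2^{l/2}\|u_l\|\le2^{l_0/2}\sqrt{2L/a}+(1+\sqrt2)C_2\omega\le\Gamma:=\sqrt{\Lambda/(4a)}. \tag{7}$$

For index $i$, use the vectors
$$v=\frac{2^{l/2}}\Gamma\cdot\frac u{\|u\|},\qquad u\in U_l\setminus\{0\},\quad l\ge l_0 .$$
Their contribution to (i) is at most
$$\sum_{l\ge l_0}2^{2^{l+1}}e^{-4\cdot2^l}\le\sum_{l\ge l_0}e^{-2\cdot2^l}\le\frac2{(2N)^2}\le\frac1{2N}.$$

A violation at $i$ means that $y=w-z\notin\mathcal K$, so $\langle t,y\rangle>1$ for some $t\in T$. By (7), some term in the expansion of $t$ satisfies $\langle u_l,y\rangle>2^{l/2}\|u_l\|/\Gamma$. The corresponding $v$ has $\langle v,y\rangle>2^l/\Gamma^2=\|v\|^2$. ∎

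### A.2. All Levels

Fix $a_0>0$ and put $a_j=2^{-j}a_0$.

**Lemma 3** *There are discrete probability measures $\pi_1,\pi_2,\dots$ on $\mathcal H$ with the following property. For every $w$, there are points $z_1,z_2,\dots$ such that $z_j$ represents $w$ at level $a_j$ and*
$$\sum_{j\ge1}a_j\log\frac1{\pi_j(z_j)}\le2\Lambda\|w\|^2+2a_0 .$$

**Proof.** Run a random walk that starts at $0$ in phase $1$. At position $z$ in phase $j$, it takes the step $v\in\mathcal D(z,a_j)$ with probability $\exp(-\Lambda\|v\|^2/a_j)$. With the remaining probability, which is at least $1/2$, it stays put and enters phase $j+1$. Let $\pi_j$ be the law of the position at the end of phase $j$.

Given $w$, select one path of this walk. In phase $j$, take the steps supplied by Lemma 2(ii) until the position represents $w$ at level $a_j$. Call that position $z_j$ and end the phase. Each phase is finite, because (i) forces $\|v\|^2\ge a_j\log2/\Lambda$ for every step.

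Let $b_j$ be the sum of the squared step lengths in phase $j$. By (ii), $\sum_jb_j\le\|w\|^2$. The probability of the selected path gives
$$\log\frac1{\pi_j(z_j)}\le j\log2+\Lambda\sum_{l\le j}\frac{b_l}{a_l}.$$
Multiply by $a_j$ and sum, using $\sum_{j\ge l}a_j=2a_l$ and $\sum_{j\ge1}ja_j=2a_0$. ∎

### A.3. Symmetrization

Draw $N=2n$ independent copies $h_1,\dots,h_{2n}$ of $g$. For each $i\le n$, a fair coin assigns one of $h_{2i-1},h_{2i}$ to be $g_i$ and the other to be a ghost copy $g_i'$. Set
$$V=\sup_{\|w\|\le R}\sum_{i=1}^n\big(g_i'(w)-16g_i(w)\big)\ge0,\qquad a_0=LR^2/8 .$$
The variable $V$ is measurable by separability. We bound its exponential moment for each fixed value of $h_1,\dots,h_{2n}$, so the measures $\pi_j$ need not be chosen measurably.

For $B\subset[2n]$, let $n_B$ and $n_B'$ count the indices of $B$ assigned to the sample and to the ghost sample. Then
$$\mathbb E\,(3/2)^{n_B'-2n_B}\le1,$$
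because a pair with zero, one or two members in $B$ contributes the factor $1$, $35/36$ or $2/3$, respectively. Consequently,
$$Y=\sum_{j\ge1}2^{-j}\sum_z\pi_j(z)\,(3/2)^{n'_{B(z,a_j)}-2n_{B(z,a_j)}}$$
has $\mathbb EY\le1$.

Fix $\|w\|\le R$, take the points $z_j$ from Lemma 3, and write $B_j=B(z_j,a_j)$. Keeping a single term of $Y$ shows that
$$(n'_{B_j}-2n_{B_j})\log\tfrac32\le\log Y+j\log2+\log\frac1{\pi_j(z_j)}. \tag{8}$$

All values $h_i(w)$ lie in $[0,4a_0]$. For $x$ in this interval,
$$\sum_{j\ge1}a_j\mathbf 1\{x>4a_j\}\ge\frac x4,\qquad\sum_{j\ge1}a_j\mathbf 1\{x>a_j\}\le2x .$$
Together with (6), these inequalities give
$$\sum_ja_j(n'_{B_j}-2n_{B_j})\ge\frac14\sum_i\big(g_i'(w)-16g_i(w)\big).$$
Multiply (8) by $a_j$, sum over $j$, and take the supremum over $w$. Since $\frac14\log\frac32>\frac1{10}$, Lemma 3 yields
$$V/10\le a_0\log Y+4a_0+2\Lambda R^2 .$$
Therefore $\mathbb E\exp(V/(10a_0))\le\exp(4+2\Lambda R^2/a_0)$.

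Let $V_0=n\sup_{\|w\|\le R}(G(w)-16\widehat G(w))$. Since $V_0\le\mathbb E[V\mid g_1,\dots,g_n]$, Jensen's inequality gives the same exponential bound for $V_0$. By Markov's inequality, with probability at least $1-\delta$,
$$V_0\le20\Lambda R^2+10a_0\big(4+\log(1/\delta)\big)\le C_1R^2\big(\tau+L\log(n/\delta)\big).\qquad∎$$

## Appendix B. Proof of Theorem 3 and Corollary 4

Extend $\rho$ by $+\infty$ outside $\mathcal W$, and put $\phi_i=g_i+\rho$. Each $\phi_i$ is closed, convex and nonnegative, and $\phi_i(0)=0$. We write
$$\operatorname{prox}_\psi(z)=\arg\min_x\Big\{\psi(x)+\tfrac12\|x-z\|^2\Big\}.$$
Stochastic proximal iterations are known to converge quickly when all losses share a minimizer (Asi and Duchi, 2019). We use such an iteration only inside the proof, to certify an inequality for all $w$ at once.

**Lemma 4** *Fix $u\in\mathcal H$ and $m\ge1$, and put $q_m=e^{-m/(32\kappa)}$. With probability at least $1-q_m$,*
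$$\langle u,w\rangle\le\frac1m\sum_{t=1}^m\phi_t(w)+\frac{32\|u\|^2}\lambda+q_m\|u\|\|w\|\qquad\text{for all }w\in\mathcal W .$$

**Proof.** We may assume $u\ne0$. Put $\theta=32\|u\|/\lambda$ and $y_0=mu$, and define
$$\eta_t=\min\Big\{\frac1L,\frac\theta{\|y_{t-1}\|}\Big\},\qquad x_t=\operatorname{prox}_{\eta_t\phi_t}(\eta_ty_{t-1}),\qquad y_t=\frac{x_t}{\eta_t}.$$
The proximal map is nonexpansive and fixes $0$. Hence $\|y_t\|\le\|y_{t-1}\|$ and $\|x_t\|\le\theta$.

We have $y_{t-1}-y_t\in\partial\phi_t(x_t)$ and $\phi_t(x_t)\ge0$, and $x_t$ is a positive multiple of $y_t$. Therefore
$$\langle y_{t-1}-y_t,w\rangle\le\phi_t(w)+\langle y_{t-1}-y_t,x_t\rangle\le\phi_t(w)+\theta\big(\|y_{t-1}\|-\|y_t\|\big).$$
Summing over $t$ gives
$$\langle y_0-y_m,w\rangle\le\sum_t\phi_t(w)+\theta\|y_0\|.$$
It remains to show that $\|y_m\|\le q_m\|y_0\|$ with probability at least $1-q_m$.

Consider a step with $y_{t-1}\ne0$. Write $\eta=\eta_t$, $z=\eta y_{t-1}$, $x=x_t$ and $p=\operatorname{prox}_{\eta\rho}(z)$. The point $p$ is determined by the past, and $\|p\|\le\|z\|$. We have
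$$\begin{aligned}
\|z\|^2-\|x\|^2&\ge\|z-x\|^2+2\eta\rho(x)+2\eta g_t(x)\\
&\ge\|z-p\|^2+2\eta\rho(p)+\|x-p\|^2+2\eta g_t(x)\\
&\ge\eta\big(L\|z-p\|^2+\rho(p)+g_t(p)\big).
\end{aligned}$$
The first line uses $\langle z-x,x\rangle\ge\eta\phi_t(x)$. The second uses strong convexity of the objective defining $p$. The third uses $\eta L\le1$ and $g_t(p)\le2g_t(x)+L\|x-p\|^2$, which follows from (5).

Define
$$X_t=\min\Big\{1,\ \frac{L\|z-p\|^2+\rho(p)+g_t(p)}{L\|z\|^2}\Big\},$$
and set $X_t=1$ if $y_{t-1}=0$. Then
$$\|y_t\|\le(1-\eta_tLX_t/2)\,\|y_{t-1}\|. \tag{9}$$

We claim that the conditional mean of $X_t$ given the past is at least $1/(4\kappa)$. If $L\|z-p\|^2+\rho(p)\ge\frac L2\|z\|^2$, then $X_t\ge1/2$. Otherwise the truncation at $1$ is inactive, since $g_t(p)\le\frac L2\|z\|^2$. The numerator then has conditional mean
$$L\|z-p\|^2+\Delta(p)\ge\tfrac\lambda2\big(\|z-p\|^2+\|p\|^2\big)\ge\tfrac\lambda4\|z\|^2,$$
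which proves the claim.

Using $e^{-x}\le1-(1-e^{-1})x$ on $[0,1]$ and Markov's inequality,
$$\Pr\Big(\sum_tX_t<\frac m{8\kappa}\Big)\le\exp\Big(\frac m{8\kappa}-\frac{(1-e^{-1})m}{4\kappa}\Big)\le q_m .$$

Suppose that $\sum_tX_t\ge m/(8\kappa)$ and $y_m\neq0$. Consider the potential $\|y\|/(L\theta)+\log\|y\|$. Neither of its terms increases along the iteration. By (9), the first term drops by at least $X_t/2$ when $\eta_t=\theta/\|y_{t-1}\|$, and the second does so when $\eta_t=1/L$. Hence
$$\log\frac{\|y_m\|}{\|y_0\|}\le\frac{\|y_0\|}{L\theta}-\frac m{16\kappa}=-\frac m{32\kappa}.\qquad∎$$

**Proof of Theorem 3.** Fix any $s>s_n$. Split the indices into sets $J_1,J_2$, each of size at least $n/3$. Put
$$\xi_k=\frac1n\sum_{i\in J_k}\zeta_i,\qquad P_k=\frac1n\sum_{i\in J_k}\phi_i,\qquad P=P_1+P_2 .$$
By (1) applied to each part, $\|\xi_1\|,\|\xi_2\|\le s$ with probability at least $1-2\delta$.

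Apply Lemma 4 to $J_2$ with $u=-6\xi_1$, which is independent of that part. Apply it likewise to $J_1$ with $u=-6\xi_2$. Finally, apply it to the whole sample with $u=se$, for each $e\in E$. These applications fail with total probability at most $(N+2)q$.

For $w\in\widehat{\mathcal W}$, equation (4) and the first two applications give
$$6P(w)\le-6\langle\xi_1+\xi_2,w\rangle\le3P(w)+2304s^2/\lambda+12qs\|w\| .$$
Thus $P(w)\le768s^2/\lambda+4qs\|w\|$. The remaining applications give
$$s\langle e,w\rangle\le P(w)+32s^2/\lambda+qs\|w\|\le800s^2/\lambda+5qs\|w\| .$$
Divide by $s$. The failure sets of the resulting inequality increase as $s\downarrow s_n$, so the probability bound passes to the limit. ∎

**Proof of Corollary 4.** Take $E=\{\pm e_1,\dots,\pm e_d\}$. Since $q\le\delta/(10d)$, we have $(2d+2)q\le\delta$ and $5q\|w\|\le\frac12\|w\|_\infty$. Rearranging Theorem 3 gives the claim. ∎

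## Appendix C. Proof of Theorem 6

### C.1. Part (a)

Multiplying all losses by a constant scales both sides of the claim equally, so we take $L=2$. Set
$$p=5\lambda=10/\kappa,\qquad\mu=pn\ge10,\qquad m=\lceil3\mu\rceil,\qquad A=\lceil100\sqrt K\rceil,\qquad N=16A^2m .$$

**The instance.** For each $m$-subset $I\subset[N]$, choose a unit vector $c_I\in\mathbb R^{d'}$, where $d'=192A^4N$, so that
$$\langle c_I,c_{I'}\rangle\le\frac1{8A^2}\qquad\text{for }I\ne I' .$$
Normalized random sign vectors achieve this with positive probability. Indeed, each of the fewer than $4^N$ pairs fails with probability at most $e^{-3N/2}$, by Hoeffding's inequality.

Add one orthogonal unit vector $e_0$, and let $\mathcal W=\mathbb R^{d'+1}$. Fix $\alpha\in\{\frac12,1\}$ and put $a_I=\alpha e_0+Ac_I$. For $j\in[N]$, let $h_j$ be the convex conjugate of
$$h_j^*(y)=\tfrac14\|y\|^2+\tfrac14\nu_j(y)^2,\qquad\nu_j(y)=\max\Big\{\|y\|,\ \max_{I\ni j}\langle a_I,y\rangle\Big\}.$$
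The function $h_j^*$ is $\frac12$-strongly convex, so $h_j$ is convex and $2$-smooth. Also $h_j\ge h_j(0)=0$, and $h_j^*(be_0)=b^2/2$ for all real $b$.

With probability $1-p$, let $f=0$. Otherwise draw $j\in[N]$ and a sign $\varepsilon$ uniformly and independently, and let
$$f(w)=h_j(w)-\varepsilon\langle e_0,w\rangle+\tfrac12 .$$
Fenchel's inequality gives $f\ge0$. We have $w_*=0$, $M=1$ and $H_*=p/2$, so
$$\frac{M^2}{\lambda n^2}+\frac{\kappa H_*}n=\frac\kappa{2n^2}+\frac5n\le\frac6n. \tag{10}$$
Assumption 3 holds with the constant $L(d'+1)\le CK^3\lambda n$. This is at most $\tau$ if we set $c_K=1/(CK^3)$.

**Growth.** Fix $w\ne0$. Call $I$ *active* if $\langle c_I,w\rangle\ge\|w\|/(2A)$. If there are $t$ active sets, then
$$\frac{t^2}{4A^2}\le\Big\|\sum_{I\text{ active}}c_I\Big\|^2\le t+\frac{t^2}{8A^2},$$
so $t\le8A^2$. At least half of the indices $j$ therefore belong to no active set. For these indices,
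$$\max_{I\ni j}\langle a_I,w\rangle<(\alpha+\tfrac12)\|w\| . \tag{11}$$
In particular $\nu_j(w)\le2\|w\|$, and
$$h_j(w)\ge\sup_{s\ge0}\big(s-\tfrac54s^2\big)\|w\|^2=\tfrac15\|w\|^2 .$$
Hence $\Delta(w)\ge p\|w\|^2/10=\frac\lambda2\|w\|^2$, which is Assumption 4.

Now suppose that $\alpha=\frac12$. For the same indices $j$, (11) shows that $h_j^*=\frac12\|\cdot\|^2$ near $w$. Its gradient there is the identity, so $h_j=\frac12\|\cdot\|^2$ near $w$ as well. Thus $F-\frac p4\|\cdot\|^2$ is locally convex away from $0$. It is then convex on every line avoiding $0$, and by continuity on every line. So $F$ is $\lambda$-strongly convex in this case.

**A bad point.** Let $k$ be the number of nonzero losses in the sample, and let $S$ be the sum of their signs. Then $\mathbb ES^2=\mu$ and $\mathbb ES^4\le\mu+3\mu^2\le3.1\mu^2$. Symmetry and the Paley–Zygmund inequality give $\Pr(S\ge\sqrt\mu/2)\ge0.09$. Chebyshev's inequality gives $\Pr(k>3\mu)\le1/40$. So, with probability at least $1/16$,
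$$1\le k\le m,\qquad b:=\frac Sk\ge\frac1{6\sqrt\mu}.$$

On this event, let $j_1,\dots,j_k$ be the sampled indices. For every $w$, Fenchel's inequality gives
$$n\big(\widehat F(w)-\widehat F(0)\big)=\sum_{i=1}^k\big(h_{j_i}(w)-b\langle e_0,w\rangle\big)\ge-\frac{kb^2}2. \tag{12}$$
Choose an $m$-set $I$ containing $j_1,\dots,j_k$, and let $w^\circ=\frac b2(e_0+a_I)$. For $j\in I$,
$$h_j(w^\circ)\le\sup_y\Big\{\tfrac b2\|y\|-\tfrac14\|y\|^2+\tfrac b2\nu_j(y)-\tfrac14\nu_j(y)^2\Big\}\le\frac{b^2}2 .$$
Since $b\langle e_0,w^\circ\rangle=(1+\alpha)b^2/2$, we obtain
$$n\big(\widehat F(w^\circ)-\widehat F(0)\big)\le-\frac{\alpha kb^2}2 .$$
For $\alpha=1$, comparison with (12) shows that $w^\circ$ is an exact empirical minimizer. For $\alpha=\frac12$, it belongs to $\widehat{\mathcal W}$. In both cases,
$$\Delta(w^\circ)\ge\frac\lambda2\cdot\frac{b^2A^2}4\ge\frac{\lambda A^2}{288\mu}=\frac{A^2}{1440\,n}\ge\frac{6K}n .$$
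Together with (10), this proves part (a). ∎

### C.2. Part (b)

This is the coupon collector obstruction. Let $d=\lfloor\kappa\rfloor$, let $\mathcal W$ be the unit ball of $\mathbb R^d$, and let $f(w)=\frac L2w_j^2$ with $j$ uniform in $[d]$. The Hessian trace is $L$, the objective $F$ is $(L/d)$-strongly convex with $L/d\ge\lambda$, and $M=H_*=0$. If coordinate $j$ is never drawn, then $e_j$ is an empirical minimizer with positive excess risk.

Let $X$ count the coordinates that are never drawn. For $n\le\frac\kappa2\log\frac\kappa{4\delta}$,
$$\mathbb EX=d(1-1/d)^n\ge\frac\kappa2e^{-2n/\kappa}\ge2\delta .$$
Moreover, $\mathbb E[X(X-1)]=d(d-1)(1-2/d)^n\le(\mathbb EX)^2$. The second moment inequality gives
$$\Pr(X>0)\ge\frac{\mathbb EX}{1+\mathbb EX}\ge\frac{2\delta}{1+2\delta}>\delta .\qquad∎$$
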